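# Targeted Activation Probability Maximization Has a $(1+\varepsilon)^k$-Approximation, Optimal Unless FPT = W[1]

Claude

*Autonomous unpublished manuscript*

***Abstract*—The targeted activation probability maximization problem asks for $k$ intermediate users who give a start user the best chance of influencing one target user. The known algorithms for the Targeted Linear Threshold and Targeted Independent Cascade models have data-dependent ratios. We show that they can lose a factor $2^{k-2}$ and can take superpolynomial time. In this paper, we determine the worst-case approximability of the problem in terms of $k$. For every fixed $\varepsilon>0$, we give a deterministic polynomial-time $(1+\varepsilon)^k$-approximation for both models on arbitrary directed networks. It rests on a decomposition of any solution into a chain of blocks of constant size. We then prove that a deterministic polynomial-time algorithm with a computable ratio $2^{o(k)}$ exists if and only if FPT = W[1]. Moreover, for every fixed $\delta\in(0,1)$, approximation within $2^{n^{1-\delta}}$ on $n$-node networks is NP-hard. The lower bounds hold even for acyclic networks in which each edge weight is the reciprocal of the in-degree of its head.**

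***Index Terms*—Online social networks, targeted activation probability, approximation algorithms, hardness of approximation.**

## I. Introduction

Online social networks carry information from one user to the next, and a platform can steer this process by choosing whom to involve. The best-known formulation is the Influence Maximization (IM) problem of Kempe *et al.* [1], where the goal is to reach many users. In other applications, such as active friending [2], only one recipient matters.

For example, a user may need a request to reach an expert whom she does not know. Her friends will forward it, and the platform can enlist $k$ more users, each of whom passes it on with some probability. Zhang *et al.* [3] call the choice of these users the Targeted Activation Probability Maximization (TAPM) problem. They study it in the Targeted Linear Threshold (TLT) and Targeted Independent Cascade (TIC) models.

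Their main results [3, Theorems 4 and 5] are data-dependent guarantees. In the TLT model, their algorithm obtains, with high probability, a fraction
$$\frac{\hat f^A(I^A)}{\mathrm{OPT}}\,(1-1/e-\varepsilon)$$
of the optimum. Here $A$ is the set of intermediate nodes on a maximum probability path, $\hat f^A$ is a submodular lower bound on the objective, and $I^A$ maximizes $\hat f^A$. The TIC guarantee has a similar form. No bound is given for the first factor, and the expected running time grows with $1/p$, where $p$ is the probability of that path. A better guarantee is left as future work.

This paper finds the best guarantee that depends only on the budget. Our contributions, which apply to both models, are as follows.

1) For every integer $b\ge0$, we give a deterministic algorithm with ratio
$$\Lambda_b(k)=\bigl(11(b+1)^2\bigr)^{\lfloor k/(b+1)\rfloor}$$
on arbitrary directed networks. It runs in polynomial time for fixed $b$. Hence ratio $(1+\varepsilon)^k$ is achievable in polynomial time for every fixed $\varepsilon>0$ (Theorem 2). In contrast, the algorithms of [3] can lose a factor $2^{k-2}$ (Theorem 3).

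2) We show that an exponential ratio is unavoidable under standard assumptions. Ratio $2^{n^{1-\delta}}$ is NP-hard for every fixed $\delta\in(0,1)$. Unless FPT = W[1], no deterministic polynomial-time algorithm has a computable ratio $2^{o(k)}$ (Theorem 1).

3) We prove the converse. If FPT = W[1], such an algorithm exists (Theorem 4). Thus the assumption in the second lower bound is necessary.

These are worst-case results. On a particular network, the ratio of [3] may be better than ours, and Section V explains how to retain both guarantees.

Section II reviews earlier work. Section III defines the problem and proves the lower bounds. Section IV presents the algorithm. Section V compares it with [3] and establishes its optimality, and Section VI concludes. Table I collects the notation.

**TABLE I. Notation**

| Variable | Description |
|---|---|
| $G=(V,E)$, $w_{uv}$ | the network and its edge weights |
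| $n$, $L$ | the number of nodes and the bit length of the input |
| $s$, $t$, $k$ | the start node, target node and budget |
| $C$, $\sigma$ | the candidate nodes and the merged source |
| $F(I)$ | the activation probability of $t$ when $I$ is selected |
| $T_v$ | the random set of live in-neighbors of $v$ |
| $\rho(u,X,v)$ | the probability of a live $u$–$v$ path through $X$ |
| $b$, $B=b+1$ | the maximum block size and its successor |

## II. Related Work

### A. Influence Maximization

Kempe *et al.* [1] proved that influence spread is submodular in the linear threshold and independent cascade models, so greedy selection obtains a fraction $1-1/e-\varepsilon$ of the optimum. We use their live-edge and threshold descriptions of diffusion. For non-submodular objectives, Lu *et al.* [4] introduced the sandwich strategy, whose ratio depends on how well submodular bounds fit the objective.

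### B. Targeted Influence Maximization

Yang *et al.* [2] introduced active friending and solved it by dynamic programming on a tree approximation of the network. Chen *et al.* [5] treated acyclic networks. Yuan *et al.* [6] obtained a data-dependent ratio on general networks, and Gu *et al.* [7] recast active friending as a submodular-cost submodular knapsack problem. Tong *et al.* [8] gave an $O(\sqrt n)$-approximation for the minimization version, where the acceptance probability is prescribed and the number of users is approximated.

The closest work is [3], which proves NP-hardness of TAPM and applies the sandwich strategy. We know of no earlier polynomial-time ratio for TAPM on general networks that depends on $k$ alone.

### C. Network Reliability

In the TIC model, the objective is a two-terminal reliability. Hintsanen and Toivonen [9] gave heuristics for extracting reliable subgraphs. Ke *et al.* [10] ruled out a polynomial-time approximation scheme for a related edge-addition problem unless P = NP.

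Feng, Fu and Guo [11] recently gave a fully polynomial randomized approximation scheme for the reliability of a given directed network. They process nodes roughly in order of reliability and split paths at a last exit. Lemma 4 uses related ideas, but for the purpose of dividing a solution into disjoint parts. Bounding a connection probability by a sum over a separating set is a classical method of Hammersley [12] and Simon [13].

## III. System Model and Definitions

### A. Targeted Activation Probability Maximization Problem

Let $G=(V,E)$ be a directed graph without loops, with rational weights $w_{uv}\in[0,1]$. We put $w_{uv}=0$ for non-edges. The set $N(s)$, consisting of $s$ and its out-neighbors, is initially active. We assume $t\notin N(s)$ and write $C=V\setminus(N(s)\cup\{t\})$.

Once $I\subseteq C$ is selected, only nodes of $I\cup\{t\}$ can become active. Let $F(I)$ be the probability that $t$ does. The TAPM problem is to find a set attaining
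$$\mathrm{OPT}=\max\{F(I): I\subseteq C,\ |I|\le k\}.$$
We may assume $1\le k\le|C|$. An $\alpha$-approximation returns a feasible $I$ with $F(I)\ge\mathrm{OPT}/\alpha$. Algorithms are deterministic unless stated otherwise.

### B. Diffusion Models

In the TLT model, $\sum_u w_{uv}\le1$ for every $v$. Node $v$ becomes active when the weight from its active in-neighbors reaches a uniformly random threshold. In the TIC model, an active node $u$ has one independent chance, with probability $w_{uv}$, to activate $v$. We need no normalization of the weights in this model.

Both models have a live-edge description [1], [3]. Each node $v$ independently draws a set $T_v$ of in-neighbors, and the edge $(u,v)$ is *live* if $u\in T_v$.

1) In the TLT model, $T_v=\{u\}$ with probability $w_{uv}$, and $T_v=\emptyset$ with the remaining probability.

2) In the TIC model, $T_v$ contains each $u$ independently with probability $w_{uv}$.

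Then $F(I)$ is the probability of a live path from $N(s)$ to $t$ with interior in $I$. Paths are simple throughout. In both models, a fixed path is live with probability equal to the product of its weights. In the TLT model, two distinct paths with the same endpoints are never both live.

### C. Hardness of Approximation

The Biclique problem asks whether a bipartite graph $H$ contains $K_{K,K}$. It is NP-hard [14, GT24], and it is W[1]-hard with parameter $K$ [15]. The statement for general graphs transfers to bipartite graphs by taking the bipartite double cover.

We amplify a small gap by composing copies of $H$ in series, in the spirit of the self-improvement reductions in [16]. The point requiring care is that a solution may divide its budget unevenly among the copies.

*Lemma 1:* Let $K\ge2$ and $k\ge2K+1$, and let $H$ be a bipartite graph with $\nu\ge2K$ vertices. In time polynomial in $\nu$ and $k$, one can construct an acyclic TAPM instance with budget $k$, weights $w_{uv}=1/|N^{in}(v)|$, and at most $3+k+k\nu+\nu^2$ nodes, with the following property in both models. If $H$ contains $K_{K,K}$, then such a subgraph can be read off from every feasible $I$ satisfying
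$$F(I)\ge e^{-k/(25K^3)}\,\mathrm{OPT}.$$

*Proof:* Let $P,Q$ be the sides of $H$, and put
$$r=\lfloor k/(2K+1)\rfloor,\qquad \ell=k-(2K+1)r,\qquad \Delta=\max\{\nu,3K^2\}\le\nu^2.$$
Create nodes $s,t,c_0,\dots,c_r$ and the edge $(s,c_0)$. For $1\le i\le r$, add a copy $(P_i,Q_i)$ of $H$ with edges directed from $P_i$ to $Q_i$. Add all edges from $c_{i-1}$ to $P_i$ and from $Q_i$ to $c_i$. Join $c_r$ to $t$ by a path with $\ell$ new interior nodes.

Finally, add $\Delta$ dummy nodes without in-edges. Use edges from them to raise the in-degree of every node in $P_i\cup Q_i\cup\{c_i\}$, $1\le i\le r$, to exactly $\Delta$. Edges into these nodes have weight $1/\Delta$, and all other edges have weight $1$.

A feasible set $I$ with $F(I)>0$ contains $c_1,\dots,c_r$ and the $\ell$ nodes of the final path. Writing $a_i=|I\cap P_i|$ and $a_i'=|I\cap Q_i|$, we therefore have
$$\sum_{i=1}^r(a_i+a_i')\le2Kr.\tag{1}$$
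By independence, $F(I)=\prod_i\rho_i$, where $\rho_i$ is the probability of a live $c_{i-1}$–$c_i$ path through the selected nodes of copy $i$. If these nodes span $e_i$ edges of $H$, the union bound gives $\rho_i\le e_i\Delta^{-3}$.

Suppose first that we select a $K_{K,K}$ in every copy. Each copy then has $K^2$ paths. Two distinct paths use at least five edges in total, so both are live with probability at most $\Delta^{-5}$. Bonferroni's inequality gives
$$\rho_i\ge\frac{K^2}{\Delta^3}\Bigl(1-\frac{K^2}{2\Delta^2}\Bigr)\ge\frac{K^2}{\Delta^3}\Bigl(1-\frac1{18K^2}\Bigr)\ge\frac{K^2}{\Delta^3}e^{-1/(9K^2)}.$$
Hence $\mathrm{OPT}\ge(K^2/\Delta^3)^re^{-r/(9K^2)}$.

Now suppose that $F(I)>0$ and that in no copy do the selected nodes form exactly a $K_{K,K}$. We claim that
$$e_i\le K^2\exp\Bigl(\frac{a_i+a_i'-2K}{K}-\frac1{3K^2}\Bigr).\tag{2}$$
If $a_i=a_i'=K$, this follows from $e_i\le K^2-1$. Otherwise, consider $\phi(x)=xe^{1-x}$, which increases on $[0,1]$, decreases afterwards, and has $\phi(1)=1$. For $K\ge2$,
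$$\ln\phi(1+1/K)\le-\frac1{2K^2}+\frac1{3K^3}\le-\frac1{3K^2},\qquad \ln\phi(1-1/K)\le-\frac1{2K^2}.$$
Thus $\phi(a/K)\le e^{-1/(3K^2)}$ for every integer $a\ge0$ other than $K$. Inequality (2) now follows from
$$e_i\le a_ia_i'=K^2\phi(a_i/K)\,\phi(a_i'/K)\,e^{(a_i+a_i'-2K)/K}.$$

Multiplying (2) over all copies and using (1), we obtain
$$F(I)\le(K^2/\Delta^3)^re^{-r/(3K^2)}\le e^{-2r/(9K^2)}\,\mathrm{OPT}.$$
Since $r\ge k/(4K+2)\ge k/(5K)$, we have $2r/(9K^2)>k/(25K^3)$. Every set meeting the bound in the lemma therefore selects a $K_{K,K}$ in some copy. ■

*Theorem 1:* The following hold in both models, even on acyclic networks with $w_{uv}=1/|N^{in}(v)|$.

1) For every fixed $\delta\in(0,1)$, there is no polynomial-time $2^{n^{1-\delta}}$-approximation unless P = NP.

2) Let $\alpha$ be a computable positive integer function with $\liminf_{k\to\infty}(\ln\alpha(k))/k=0$. Unless FPT = W[1], no $\alpha(k)$-approximation runs in time $g(k)L^{O(1)}$ with $g$ computable.

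3) Unless FPT = W[1], no algorithm that takes $\varepsilon$ as input achieves ratio $(1+\varepsilon)^k$ in time $g(\varepsilon)L^{O(1)}$ with $g$ computable.

*Proof:* By Lemma 1, an algorithm with ratio at most $e^{k/(25K^3)}$ on the constructed instance decides Biclique. We only inspect its output and never evaluate $F$.

For 1), fix an integer $d$ with $\delta(d+1)\ge5$ and take $k=\nu^d$. For $\nu\ge50$, we have $n\le2\nu^{d+1}$, and so
$$n^{1-\delta}\le2\nu^{d-4}\le k/(25K^3).$$

For 2), search for the first $k\ge2K+1$ with $\alpha(k)\le(1+1/(25K^3))^k$. It exists by assumption and is a computable function of $K$. This gives a fixed-parameter algorithm for Biclique.

For 3), take $k=2K+1$ and $\varepsilon=1/(25K^3)$. ■

## IV. Proposed Approximation Scheme

We first merge $N(s)$ into one source $\sigma$ without in-edges. Its edge to $v$ has weight $\sum_{u\in N(s)}w_{uv}$ in the TLT model and $1-\prod_{u\in N(s)}(1-w_{uv})$ in the TIC model. This preserves $F$.

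For distinct $u\in C\cup\{\sigma\}$ and $v\in C\cup\{t\}$, and for $X\subseteq C\setminus\{u,v\}$, let $\rho(u,X,v)$ be the probability of a live $u$–$v$ path with interior in $X$. This event depends only on the sets $T_x$ with $x\in X\cup\{v\}$. In particular, $F(I)=\rho(\sigma,I,t)$. We also write
$$g_x(S)=\Pr[T_x\cap S\ne\emptyset].$$
This equals $\sum_{y\in S}w_{yx}$ in the TLT model and $1-\prod_{y\in S}(1-w_{yx})$ in the TIC model.

### A. Chains of Blocks

Fix an integer $b\ge0$.

*Definition 1:* A *$u$–$v$ chain* is a sequence $(z_0,X_1,z_1,\dots,X_q,z_q)$ with $z_0=u$, $z_q=v$, $z_1,\dots,z_{q-1}\in C$ and $z_{i-1}\ne z_i$. Each *block* $X_i\subseteq C\setminus\{z_{i-1},z_i\}$ has at most $b$ nodes. The *cost* and *value* of the chain are, respectively,
$$q-1+\sum_{i=1}^q|X_i|\qquad\text{and}\qquad\prod_{i=1}^q\rho(z_{i-1},X_i,z_i).$$
Its *node set* is $\{z_1,\dots,z_{q-1}\}\cup X_1\cup\dots\cup X_q$.

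Blocks may overlap, which lets us optimize over chains without remembering the nodes already used. We must show that overlaps never cause a chain to overstate the activation probability. In the TLT model, live-path events can be negatively correlated, so we pass to thresholds.

Fix $W\subseteq C\cup\{t\}$, and give each $x\in W$ an independent uniform threshold $\theta_x\in(0,1]$. Call a set $S$ *closed* if it contains every $x\in W$ with $\theta_x\le g_x(S)$. Since each $g_x$ is monotone, there is a smallest closed set containing $u$, which we denote by $\mathrm{cl}(u)$. The next lemma is the equivalence of [1].

*Lemma 2:* The set $\mathrm{cl}(u)$ has the same distribution as the set of nodes reachable from $u$ by live paths inside $W\cup\{u\}$.

*Proof:* Grow both sets in rounds, starting from $S_{-1}=\emptyset$ and $S_0=\{u\}$. A node $x\in W$ joins $S_{i+1}$ if $\theta_x\le g_x(S_i)$ in the first process, and if $T_x\cap S_i\ne\emptyset$ in the second.

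Condition on $S_0,\dots,S_i$. All that is known about a node $x\in W\setminus S_i$ is that $\theta_x>g_x(S_{i-1})$, or that $T_x\cap S_{i-1}=\emptyset$, respectively. In both processes, these nodes therefore join independently with probabilities
$$\frac{g_x(S_i)-g_x(S_{i-1})}{1-g_x(S_{i-1})}.$$
Thus the two processes have the same law. ■

*Lemma 3:* If $I$ is the node set of a $\sigma$–$t$ chain, then $|I|$ is at most the cost of the chain, and $F(I)$ is at least its value.

*Proof:* The first claim is immediate. Take $W=I\cup\{t\}$, and let $E_i$ be the event $z_i\in\mathrm{cl}(z_{i-1})$. Lemma 2 gives $\Pr[E_i]\ge\rho(z_{i-1},X_i,z_i)$.

If $z_{i-1}\in\mathrm{cl}(\sigma)$, then $\mathrm{cl}(z_{i-1})\subseteq\mathrm{cl}(\sigma)$ by minimality. Hence $E_1,\dots,E_q$ together imply $t\in\mathrm{cl}(\sigma)$, an event of probability $F(I)$.

Each $E_i$ is preserved when thresholds are lowered. Harris's inequality [17] states that decreasing events of independent real random variables are positively correlated. Therefore
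$$F(I)\ge\Pr\Bigl[\bigcap_iE_i\Bigr]\ge\prod_i\Pr[E_i]\ge\prod_i\rho(z_{i-1},X_i,z_i).\qquad■$$

### B. Decomposition of a Solution

The next lemma is the main step. It cuts a solution into disjoint parts of prescribed maximum sizes and loses only a quadratic factor. The network need not have a small separator, and it may contain cycles.

*Lemma 4:* Let $X\subseteq C\setminus\{u,v\}$ have $m\ge1$ nodes, let $1\le j\le m$, and put $\mu=(m+1)^2/2$. There is a set $Y\subseteq X$ with $|Y|=m-j$ for which one of the following holds.

(a) $\rho(u,X,v)\le\mu\,\rho(u,Y,v)$.

(b) There are $z\in X\setminus Y$ and $Z\subseteq X\setminus(Y\cup\{z\})$, with $|Z|\le j-1$, such that
$$\rho(u,X,v)\le\mu\,\rho(u,Y,z)\,\rho(z,Z,v).$$

*Proof:* Grow a set backwards from $v$, in the manner of Dijkstra's algorithm. Put $U_0=\emptyset$. For $i=1,\dots,j$, choose $x_i\in X\setminus U_{i-1}$ to maximize $\rho(x_i,U_{i-1},v)$, and put $U_i=U_{i-1}\cup\{x_i\}$. Let $Y=X\setminus U_j$. Define three kinds of events:

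- $A_0$: there is a live $u$–$v$ path with interior in $Y$;
- $A_i$, for $1\le i\le j$: there is a live $u$–$x_i$ path with interior in $Y$;
- $A'_{i,y}$, for $1\le i\le j$ and $y\in X\setminus U_{i-1}$: there is a live $y$–$v$ path with interior in $U_{i-1}$.

Consider a live $u$–$v$ path with interior in $X$. If it avoids $U_j$, then $A_0$ holds. Otherwise, let $x_i$ be its first node in $U_j$, so that $A_i$ holds. Let $y$ be its last interior node outside $U_{i-1}$. This node exists because $x_i\notin U_{i-1}$. The part of the path starting at $y$ shows that $A'_{i,y}$ holds.

The event $A_i$ depends only on the choices of the nodes in $Y\cup\{x_i\}$. The event $A'_{i,y}$ depends only on those of $U_{i-1}\cup\{v\}$. These two sets are disjoint, so the events are independent. Moreover, the choice of $x_i$ gives
$$\Pr[A'_{i,y}]=\rho(y,U_{i-1},v)\le\rho(x_i,U_{i-1},v).$$
By the union bound,
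$$\rho(u,X,v)\le\rho(u,Y,v)+\sum_{i=1}^j(m-i+1)\,\rho(u,Y,x_i)\,\rho(x_i,U_{i-1},v).$$
The coefficients on the right sum to at most $1+m(m+1)/2\le\mu$. Among $\rho(u,Y,v)$ and the $j$ products, take the largest. This gives (a), or (b) with $z=x_i$ and $Z=U_{i-1}$. ■

Put $B=b+1$, $\Gamma=11B^2$ and $\lambda(q)=q^2/\Gamma^{q-1}$. Note that $\lambda(q)\le1$ for every integer $q\ge1$.

*Lemma 5:* If $X\subseteq C\setminus\{u,v\}$ and $|X|\le qB-1$, then some $u$–$v$ chain has at most $q$ blocks, cost at most $|X|$, and value at least $\lambda(q)\,\rho(u,X,v)$.

*Proof:* We use induction on $q$. If $|X|\le b$, take $X$ as the only block. This covers $q=1$.

Otherwise, $q\ge2$ and $m=|X|\ge1$. Put $q_1=\lfloor q/2\rfloor$ and $q_2=\lceil q/2\rceil$. Apply Lemma 4 with $j=\min\{m,q_2B\}$. Then $\mu\le q^2B^2/2$ and $|Y|\le q_1B-1$. In case (b), also $|Z|\le q_2B-1$.

In case (a), take the chain given by induction for $(u,Y,v)$ and $q_1$. In case (b), concatenate the chains for $(u,Y,z)$ and $(z,Z,v)$, with parameters $q_1$ and $q_2$. The concatenation costs at most $|Y|+1+|Z|\le|X|$.

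In both cases there are at most $q$ blocks. Since $\lambda(q_2)\le1$, the value is at least $\rho(u,X,v)$ times
$$\frac{2\lambda(q_1)\lambda(q_2)}{q^2B^2}=\frac{2(q_1q_2)^2}{q^2B^2\,\Gamma^{q-2}}\ge\frac{8q^2}{81B^2\,\Gamma^{q-2}}\ge\lambda(q).$$
Here we used $q_1q_2\ge2q^2/9$ for $q\ge2$, and $8/81\ge1/11$. ■

### C. The Algorithm

It remains to find a chain of maximum value. For $0\le j\le b$, let
$$\beta_j(u,v)=\max\{\rho(u,X,v):X\subseteq C\setminus\{u,v\},\ |X|\le j\}.$$
We evaluate small blocks exactly by a standard subset recursion for reliability [18].

*Lemma 6:* All values $\beta_j(u,v)$, together with sets attaining them, can be computed in $O(n^{b+2})$ arithmetic operations.

*Proof:* Fix $u,X,v$ and put $W=X\cup\{v\}$. For $S\subseteq W$, let $\pi(S)$ be the probability that every node of $S$ is reachable from $u$ by a live path inside $S\cup\{u\}$. For $S\subseteq Y\subseteq W$, the probability that $S$ is exactly the set of nodes of $Y$ reachable inside $Y\cup\{u\}$ is
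$$\pi(S,Y)=\pi(S)\prod_{x\in Y\setminus S}\bigl(1-g_x(S\cup\{u\})\bigr).$$
The identity $\sum_{S\subseteq Y}\pi(S,Y)=1$ determines $\pi(Y)$ from its values on proper subsets, starting with $\pi(\emptyset)=1$. Then
$$\rho(u,X,v)=\sum_{S\subseteq W,\ v\in S}\pi(S,W).$$
For $|X|=j$, this takes $O((j+1)^23^j)$ operations. There are at most $n^{j+2}/j!$ triples of this size, and $\sum_j(j+1)^23^j/j!$ converges. ■

Let $D(v,c)$ be the largest value of a $\sigma$–$v$ chain of cost at most $c$. Separating the last block gives
$$D(v,c)=\max\Bigl\{\max_{0\le j\le\min(b,c)}\beta_j(\sigma,v),\ \max_{\substack{u\in C\setminus\{v\}\\0\le j\le\min(b,c-1)}}D(u,c-j-1)\,\beta_j(u,v)\Bigr\},\tag{3}$$
where an empty maximum is $0$.

**Algorithm 1: Chain Approximation.**

**Input:** $G,s,t,k,b$
**Output:** $I$

1. Merge $N(s)$ into $\sigma$.
2. Compute every $\beta_j(u,v)$ and store a set attaining it.
3. For $c=0,\dots,k$ and every $v\in C\cup\{t\}$, compute $D(v,c)$ by (3).
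4. Trace back a chain attaining $D(t,k)$.
5. Return its node set $I$.

*Theorem 2:* In both models and on every directed network, Algorithm 1 returns a feasible set $I$ such that, for every feasible $J$,
$$F(I)\ge D(t,k)\ge\frac{F(J)}{\Lambda_b(|J|)}.$$
In particular, it is a $\Lambda_b(k)$-approximation, and it is exact when $k\le b$. It uses $O(n^{b+2}+(b+1)kn^2)$ arithmetic operations on numbers of polynomial bit length. For every $\varepsilon\in(0,1]$, it gives a $(1+\varepsilon)^k$-approximation in time $n^{O(\varepsilon^{-1}\log(2/\varepsilon))}L^{O(1)}$.

*Proof:* Lemma 3 gives feasibility and the first inequality. For the second, apply Lemma 5 to $(\sigma,J,t)$ with $q=\lfloor|J|/B\rfloor+1$. It yields a chain of cost at most $k$ and value at least
$$\Gamma^{-(q-1)}F(J)=F(J)/\Lambda_b(|J|).$$

The operation count follows from Lemma 6 and (3). Every probability computed in Lemma 6 is a multilinear polynomial in the weights with integer coefficients. Its denominator therefore divides the product of the denominators of the weights. Each entry of $D$ is a product of at most $k+1$ such probabilities. Hence all bit lengths are polynomial.

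Finally, $(11B^2)^{1/B}\le1+\varepsilon$ holds for some $B=O(\varepsilon^{-1}\log(2/\varepsilon))$. ■

The algorithm needs no sampling. It also certifies its output, since $D(t,k)\le F(I)\le\mathrm{OPT}\le\Lambda_b(k)D(t,k)$.

## V. Performance Analysis

### A. Comparison With Sandwich Approximation

The Semi Sandwich Approximation (SSA) and Sandwich Approximation (SA) algorithms of [3] start from the set $A$ of intermediate nodes on a maximum probability path. They sample realizations until $A$ has activated $t$ sufficiently often, and then extend $A$ greedily to size $k$.

*Theorem 3:* For every $k\ge1$, there is an acyclic instance with $2k+3$ nodes on which SSA (in the TLT model) and SA (in the TIC model) return a set of value at most $2^{2-k}\,\mathrm{OPT}$. Both draw at least $2^{(k+1)^2-1}$ samples in expectation, although the input length is polynomial in $k$.

*Proof:* Put $x=2^{-k-1}$. Take nodes $s,v_0,\dots,v_k$ and $t=v_{k+1}$. The edge $(s,v_0)$ has weight $1/2$, and $(v_i,v_j)$ has weight $x^{j-i}$ for all $i<j$. Add a path $v_0,y_1,\dots,y_k,t$ whose first edge has weight $2x$ and whose other edges have weight $x$. The incoming weights at each node sum to at most $1$.

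The added path has probability $2x^{k+1}$, whereas each of the $2^k$ other $v_0$–$t$ paths has probability $x^{k+1}$. Thus $A=\{y_1,\dots,y_k\}$. This exhausts the budget, so both algorithms return $A$. Each sample succeeds with probability at most $2x^{k+1}$, which gives the bound on the number of samples.

Two distinct paths through $\{v_1,\dots,v_k\}$ are both live with probability at most $x^{k+2}$. By Bonferroni's inequality,
$$\mathrm{OPT}\ge2^kx^{k+1}-2^{2k-1}x^{k+2}=\tfrac34\,2^kx^{k+1}\ge2^{k-2}F(A).\qquad■$$

For comparison, Algorithm 1 has ratio below $1.93^k$ on every network when $b=10$, and the base tends to $1$ as $b$ grows.

One can also retain the guarantee of [3] on networks where it is stronger. Suppose that $A$ is feasible and its path has probability $p$. That path is a chain with empty blocks, so the output of Algorithm 1 has value at least $p$, as does every set containing $A$. The stopping rule of [19] estimates the values of both outputs within a factor $1\pm\varepsilon$, with probability $1-\delta$, from $O(\varepsilon^{-2}p^{-1}\log(2/\delta))$ expected samples. This is the order already used in [3]. Keeping the set with the larger estimate preserves both guarantees up to a factor $1-2\varepsilon$.

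### B. Optimality of the Ratio

We now show that the assumption FPT ≠ W[1] in Theorem 1 is necessary. Since Clique is W[1]-complete [20], FPT = W[1] means that a clique of size $\kappa$ can be detected in time $g(\kappa)$ times a fixed polynomial in the size of the graph, for some computable $g$. We use such an algorithm to replace the enumeration in Lemma 6. The translation of constraints into a clique instance is standard; see, for example, [21].

*Lemma 7:* Suppose that FPT = W[1]. Given $u,v$ and $j\le b$, one can find a set $X\subseteq C\setminus\{u,v\}$ with $|X|\le j$ and a number $\tilde\beta_j(u,v)$ satisfying
$$\tfrac12\beta_j(u,v)\le\tilde\beta_j(u,v)\le\rho(u,X,v).$$
The running time is $g_1(b)L^{O(1)}$, where $g_1$ is computable and the exponent does not depend on $b$.

*Proof:* By monotonicity, and after lowering $j$ if there are too few candidates, we may search for exactly $j$ distinct nodes $x_1,\dots,x_j$. Put $x_0=u$ and $x_{j+1}=v$.

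We first express $\rho(u,X,v)$ as a sum of products. In the TLT model, sum the product of the weights over all $x_0$–$x_{j+1}$ paths in the complete digraph on these $j+2$ nodes. In the TIC model, sum over all subgraphs containing such a path, with a factor $w$ for each present edge and $1-w$ for each absent edge.

This gives a formula with binary addition and multiplication gates, whose leaves have the form $w_{x_ax_{a'}}$ or $1-w_{x_ax_{a'}}$. Its shape, and its total number $M$ of leaves and gates, depend only on $j$ and the model. Each partial sum adds probabilities of disjoint events, so every subformula has value in $[0,1]$. Taking $L$ to be the bit length after merging $N(s)$, every nonzero leaf is at least $2^{-L}$. Hence every nonzero subformula is at least $2^{-LM}$.

Put $\eta=1/(2M)$ and
$$R=\{0\}\cup\{(1-\eta)^i:0\le i\le2M(LM+1)\}.$$
Then $(1-\eta)^M\ge1/2$, and the least positive element of $R$ is at most $2^{-LM-1}$. Evaluate the formula, rounding down to $R$ at every leaf and gate.

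We claim that a subformula of size $m$ and exact value $y$ receives a value in $[(1-\eta)^my,\,y]$. By induction, its value before the last rounding lies in $[(1-\eta)^{m-1}y,\,y]$. If $y>0$, this value lies between $2^{-LM-1}$ and $1$, so the last rounding loses at most a factor $1-\eta$. This proves the claim. In particular, the rounded output lies between $\rho(u,X,v)/2$ and $\rho(u,X,v)$.

For $d\in R$, form a constraint system with variables $x_1,\dots,x_j$ ranging over $C\setminus\{u,v\}$, and one variable ranging over $R$ for each leaf and gate. The constraints require the $x_a$ to be pairwise distinct, each leaf and gate to have its correctly rounded value, and the output to be at least $d$. There are $\kappa\le M+j^2+1$ constraints, each on at most three variables.

Build a graph with one vertex for each pair consisting of a constraint and a tuple satisfying it. Join two vertices if they belong to different constraints and agree on all shared variables. This graph has at most $\kappa(n+|R|)^3$ vertices, and its $\kappa$-cliques correspond to the solutions of the system.

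Run the Clique algorithm for every $d\in R$, and let $\tilde\beta_j(u,v)$ be the largest feasible $d$. Recover a clique, and hence $X$, by deleting vertices as long as a $\kappa$-clique remains. The rounding bounds give the two required inequalities. Finally, $M$ and $\kappa$ are bounded by a computable function of $b$, while $|R|$ and the bit lengths of its elements are at most such a function times $L$. ■

*Theorem 4:* The following hold in each of the two models, for computable positive integer functions $\alpha$.

1) TAPM has a polynomial-time $\alpha(k)$-approximation for some $\alpha(k)=2^{o(k)}$ if and only if FPT = W[1].

2) If FPT ≠ W[1], then TAPM has a polynomial-time $\alpha(k)$-approximation if and only if
$$\liminf_{k\to\infty}\frac{\ln\alpha(k)}k>0.$$

*Proof:* Both "only if" statements follow from Theorem 1.

For the remaining direction of 2), choose $\varepsilon>0$ and $k_0$ such that $\alpha(k)\ge(1+\varepsilon)^k$ for $k>k_0$. Run Algorithm 1 with a fixed $b\ge k_0$ satisfying $(11B^2)^{1/B}\le1+\varepsilon$. It is exact for $k\le k_0$ and has ratio at most $\alpha(k)$ otherwise.

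For the remaining direction of 1), suppose that FPT = W[1]. Run Algorithm 1 with the numbers and sets of Lemma 7 in place of those of Lemma 6. Recurrence (3) now maximizes a product of table entries. Each entry is at most the true probability for its stored block, so Lemma 3 still bounds $F(I)$ from below by this product.

The chain that Lemma 5 gives for an optimal solution has at most $\lfloor k/B\rfloor+1$ blocks. Each loses at most a factor $2$ in the new table. The ratio is therefore at most
$$2^{\lfloor k/B\rfloor+1}\Lambda_b(k)\le2\,(22B^2)^{k/B},\tag{4}$$
and the running time is $g_2(b)L^{O(1)}$ for a computable $g_2$.

Let $b(k)$ be the largest $b\le k$ such that $g_2(b)\le k$ and the computation of $g_2(b)$ stops within $k$ steps. Put $b(k)=0$ if there is none. This function is computable in time polynomial in $k$, and it tends to infinity. Since $k\le n$, the algorithm with $b=b(k)$ runs in polynomial time. The left side of (4) is then a computable integer function of order $2^{o(k)}$. ■

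## VI. Conclusion and Future Work

We have shown that every solution of the TAPM problem can be replaced by a chain of small blocks at a controlled loss. Optimizing over chains gives a deterministic polynomial-time $(1+\varepsilon)^k$-approximation for every fixed $\varepsilon>0$, in both the TLT and TIC models. A computable ratio $2^{o(k)}$ is achievable in deterministic polynomial time exactly when FPT = W[1].

Two questions remain. The exponent of our running time is $O(\varepsilon^{-1}\log(2/\varepsilon))$. It must depend on $\varepsilon$ unless FPT = W[1], but we do not know its correct order. Also, our hard instances have exponentially small optimal values. It would be useful to determine the best ratio when the optimal activation probability is bounded below by a constant.
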